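\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{question}[definition]{Question}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\TD}{\dim_{\mathrm{tr}}}
\newcommand{\bFD}{\dim_{\mathrm{ba.fun}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{On Batch Fibers and Trainable Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a batch of $m$ inputs, every loss gradient of a ReLU network lies in a space of dimension at most $m$, the normal space to the batch fiber. We ask how many dimensions training on that batch can reach when the labels are allowed to vary. We compute the answer exactly for networks with at least two hidden layers and batches of at least two points, under a mild condition on the activation pattern. From almost every parameter, training reaches every nearby parameter with the same unused weights and the same balancedness matrices. In a randomly initialized network of width $n$, two inputs reach a manifold of dimension $(\kappa+o(1))n^2$, for an explicit $\kappa>0$. With one hidden layer they reach at most six dimensions, whatever the width.
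\end{abstract}

\section{Introduction}

Let $F_\theta:\R^{n_0}\to\R$, for $\theta\in\Omega=\R^D$, be the family of feedforward ReLU networks of a fixed architecture, and let $Z=\{z_1,\ldots,z_m\}$ be a batch of inputs. Given labels $y\in\R^m$, training moves $\theta$ along the negative gradient of
\[\mathcal L_y(\theta)=\frac1{2m}\sum_{i=1}^m\bigl(F_\theta(z_i)-y_i\bigr)^2.\]
In the overparameterized setting $m$ is far smaller than $D$. How much of parameter space can so few examples reach?

Grigsby and Lindsey \cite{GL} prove that near almost every parameter, $\Omega$ is foliated by \emph{batch fibers}, the sets on which $F_\theta|_Z$ is constant. Their codimension is the \emph{batch functional dimension} $\bFD(\theta,Z)\le m$ of \cite{GLMW,BMB}. Since every loss gradient is normal to the fibers, they interpret this number as a local count of the effective trainable parameters for the batch.

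That count describes one instant of training. If the normal spaces were tangent to a second foliation, then training on $Z$ would stay in one leaf of dimension at most $m$, however the labels were changed along the way. Otherwise, a path that returns to its original predictions on $Z$ can end elsewhere in its batch fiber. The purpose of this paper is to measure this effect. We call the dimension of the set reached by training on $Z$, with labels that may vary in time, the \emph{trainable dimension}, and denote it by
\[\TD(\theta,Z).\]

Two obstructions are evident. Weights that $Z$ does not use never move. Also, if two neurons $u,v$ of one layer, possibly equal, are active on the same points of $Z$, then the inner product of their incoming parameters minus that of their outgoing weights is conserved. We prove that there is no other obstruction when the batch is \emph{ample} (Def.~\ref{def:ample}). Roughly, this means that each layer has a neuron active on all of $Z$, and that no group of identically activated neurons outnumbers its neighbors.

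\begin{theorem*}[Informal version of Theorem \ref{t:main}]
Let $m\ge2$. For almost every $\theta$ at which $Z$ is ample, training on $Z$ reaches every nearby parameter permitted by these two obstructions. In particular,
\[\TD(\theta,Z)=D_Z-\sum_X\binom{|X|+1}{2}.\]
\end{theorem*}

\noindent Here $D_Z$ counts the parameters used by $Z$, and $X$ runs over the classes of identically activated neurons (Def.~\ref{def:class}). Wide random networks satisfy the hypothesis, and this gives the following consequence.

\begin{theorem*}[Informal version of Theorem \ref{t:random}]
Fix a batch of at least two points. For a randomly initialized network with $L\ge2$ hidden layers of width $n$, the ratio $\TD(\theta,Z)/n^2$ converges in probability to an explicit constant $\kappa_Z>(L-2)/8$.
\end{theorem*}

Thus two examples, whose batch functional dimension is at most $2$, train a positive fraction of all the parameters. Both the second example and the second hidden layer are needed. One example has trainable dimension $1$, and with one hidden layer the trainable dimension is bounded independently of the width (Corollary~\ref{c:shallow}). Our results are local, and we do not estimate how long the training paths must be.

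The conserved quantities above are known. They appear in \cite{DHL} for single neurons, in \cite{ACH} for linear layers, and in \cite{LJ} for stably activated groups of neurons. Li, Wang, Lee and Arora \cite{LWLA} describe the set reachable under time-dependent losses as an orbit of vector fields, and study the case in which the fields commute. The closest earlier work is that of Marcotte, Gribonval and Peyr\'e, who count conservation laws by a Lie algebra computation. They show that the known laws are complete for networks with one hidden layer \cite{MGP}, and for the path lifting of a ReLU network of any depth \cite{MPG}. Those results concern laws valid for \emph{all} datasets, as does the framework of \cite{NM}. There the Lie algebra has a generator for every input or every path, whereas ours may have only two generators. The recent classification \cite{BH} includes a three-parameter example with two fixed inputs. We know of no earlier formula for a fixed batch in a wide, deep ReLU network.

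Our proof linearizes the dynamics along a subnetwork of width one and shows that certain differential equations along it have no solutions in its function field. This strategy is borrowed from the study of non-integrability through higher variational equations \cite{MRS}, and the pole and degree arguments follow Risch \cite{Risch}. No result of either theory is needed.

Here is an outline.
\begin{itemize}
\item Section \ref{s:prelim} defines the trainable dimension, records the conserved quantities, and treats one hidden layer.
\item Section \ref{s:spine} constructs the linearized system.
\item Section \ref{s:trans} proves the non-solvability statements, which involve one example at a time.
\item Section \ref{s:limit} uses them to separate the contributions of different layers and classes.
\item Section \ref{s:main} proves Theorem \ref{t:main}.
\item Section \ref{s:wide} applies it to wide networks.
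\end{itemize}

\section{Training paths and conserved quantities}\label{s:prelim}

\subsection{Preliminary definitions}

Fix an architecture $(n_0,\ldots,n_L|1)$, with biases and with $L$ hidden layers, and a batch $Z$ of $m$ distinct points. Write $[m]=\{1,\ldots,m\}$ and $\hat z_i=(z_i,1)$, and put $U_A=\mathrm{span}\{\hat z_i:i\in A\}$ for $A\subseteq[m]$. Any two of the $\hat z_i$ are linearly independent.

We consider only parameters $\theta$ for which no hidden neuron has pre-activation $0$ at a point of $Z$. This excludes a set of measure zero. The \emph{pattern} $A_u\subseteq[m]$ of a hidden neuron $u$ is the set of $i$ for which $u$ is active at $z_i$. The parameters with the same patterns as $\theta$ form an open set $\mathcal C$. On $\mathcal C$ the output at $z_i$ agrees with a polynomial $E_i$ in the parameters, the sum over the paths open at $z_i$. This is the algebraic evaluation map of \cite{GL}. We regard
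\[G_i=\mathrm{grad}\,E_i\]
as a polynomial vector field on all of $\Omega$. The span of the $G_i(\theta)$ has dimension $\bFD(\theta,Z)$.

\begin{definition}[training path, trainable dimension]
A \emph{training path} is a solution in $\mathcal C$ of $\dot\theta=-\mathrm{grad}\,\mathcal L_{y(t)}(\theta)$, for piecewise continuous labels $y(t)$. The \emph{trainable dimension} $\TD(\theta,Z)$ is the dimension of the span at $\theta$ of the $G_i$ and all their iterated Lie brackets.
\end{definition}

Since $-\mathrm{grad}\,\mathcal L_y=\frac1m\sum_i(y_i-E_i)G_i$, the training paths are exactly the solutions of $\dot\theta=\sum_ic_i(t)G_i(\theta)$ with piecewise continuous $c_i$. By the orbit theorem for analytic vector fields, the points they reach from $\theta$ form an immersed manifold of dimension $\TD(\theta,Z)$. We also use the Chow--Rashevskii theorem: if some vector fields on a connected manifold, together with their brackets, span every tangent space, then their flows join any two points. See \cite[Ch.~5]{AS} for both.

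By the \emph{rank} of a family of vector fields at a point we always mean the dimension spanned there by the fields and their iterated brackets. For polynomial fields the rank takes its largest value, the \emph{generic rank}, off a proper algebraic set. We may therefore bound the generic rank of the $G_i$ from below at any point of $\Omega$, whether or not it lies in $\mathcal C$.

\subsection{Conserved quantities}

\begin{definition}[class, used parameters]\label{def:class}
A \emph{class} $X$ is a maximal set of neurons in one hidden layer sharing a nonempty pattern $A_X$. Two classes are \emph{adjacent}, written $X\sim Y$, if they lie in consecutive layers and $A_X\cap A_Y\neq\emptyset$. The space $\Omega_Z\subseteq\Omega$ of \emph{used parameters} is spanned by:
\begin{itemize}
\item the subspace $U_{A_u}$ of the incoming weights and bias of each first-layer neuron $u$;
\item the weights between adjacent classes;
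\item the biases of the classes in layers $2,\ldots,L$;
\item the output weights of the classes in layer $L$, and the output bias.
\end{itemize}
We write $D_Z=\dim\Omega_Z$.
\end{definition}

Let $\mathrm{in}_u$ be the vector of incoming weights and bias of $u$, and $\mathrm{out}_u$ its vector of outgoing weights. For $u,v$ in the same class, put
\[B_{uv}=\mathrm{in}_u\cdot\mathrm{in}_v-\mathrm{out}_u\cdot\mathrm{out}_v.\]
There are $N_Z=\sum_X\binom{|X|+1}2$ of these functions.

\begin{lemma}\label{l:conserved}
Each $G_i$ takes values in $\Omega_Z$, depends only on the orthogonal projection of $\theta$ to $\Omega_Z$, and annihilates every $B_{uv}$.
\end{lemma}

\begin{proof}
The first two claims hold because $E_i$ depends only on that projection. Let $\Phi$ be a symmetric matrix indexed by a class. Multiplying the incoming parameters of the class by $e^{t\Phi}$ and its outgoing weights by $e^{-t\Phi}$ does not change $E_i$. The velocity of this motion is half the gradient of $\sum\Phi_{uv}B_{uv}$, so that gradient is orthogonal to $G_i$.
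\end{proof}

\begin{definition}[ample batch]\label{def:ample}
The batch $Z$ is \emph{ample} at $\theta$ if the following hold.
\begin{enumerate}
\item[(A1)] Every hidden layer has a neuron with pattern $[m]$.
\end{enumerate}
Choose one such neuron in each layer, and call these neurons the \emph{spine}. The nonempty sets obtained by deleting the spine from the classes are the \emph{reduced classes}.
\begin{enumerate}
\item[(A2)] The adjacency graph of the reduced classes is connected, has at least three vertices, and has a vertex in the first layer.
\item[(A3)] Every reduced class $X$ satisfies $|X|\le\sum_{Y\sim X}|Y|$, the sum being over reduced classes.
\end{enumerate}
\end{definition}

Condition (A2) forces $L\ge2$. Some condition like (A3) is needed for the main theorem, since $D_Z-N_Z$ becomes negative when one class is enlarged and the others are kept fixed.

\subsection{One hidden layer}

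Give $U_A\oplus\R$ the quadratic form $|\alpha|^2-\beta^2$. For $i\in A$, the map
\[K_i(\alpha,\beta)=(\beta\hat z_i,\ \hat z_i\cdot\alpha)\]
lies in the Lie algebra $\so(U_A\oplus\R)$ of this form. These maps generate that algebra, and $K_i^3=|\hat z_i|^2K_i$.

\begin{lemma}\label{l:shallow}
The elements $k_i=(\one_{i\in A}K_i)_A$, for $i\in[m]$, generate
\[\mathfrak l=\bigoplus_{\emptyset\ne A\subseteq[m]}\so(U_A\oplus\R).\]
\end{lemma}

\begin{proof}
We claim that $(\one_{A\supseteq A'}K_i)_A$ is generated whenever $i\in A'$. For $A'=\{i\}$ this element is $k_i$. Given the claim for $A'$ and an index $j\notin A'$, bracket with $k_j$. The result has entry $[K_i,K_j]\ne0$ when $A\supseteq A'\cup\{j\}$, and entry $0$ otherwise. Since $K_i$ and $K_j$ generate the simple algebra $\so(2,1)$, further brackets with $k_i,k_j$ and linear combinations turn this entry into $K_i$. This proves the claim. Inclusion--exclusion now gives $K_i$ in any single summand with $i\in A$.
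\end{proof}

\begin{corollary}\label{c:shallow}
If $L=1$, then $\TD(\theta,Z)\le1+\dim\mathfrak l$. For $m=2$ this bound is $6$.
\end{corollary}

\begin{proof}
Let $\mathfrak l$ act on $(\mathrm{in}_u,\mathrm{out}_u)$ through its summand $A_u$. Then $G_i$ is the action of $k_i$ plus a translation of the output bias, and the translation commutes with $\mathfrak l$.
\end{proof}

\section{Linearizing along the spine}\label{s:spine}

Until the end of the proof of Theorem \ref{t:main}, we assume that $m\ge2$ and that $Z$ is ample, and $X,Y$ denote reduced classes. Let $R$ be their union. By Lemma \ref{l:conserved} we may work on $\Omega_Z$, whose coordinates fall into three groups.
\begin{itemize}
\item The \emph{spine parameters} are the incoming vector $w\in U_{[m]}$ of the first spine neuron and, for $2\le\ell\le L+1$, the weight $a_\ell$ and bias $b_\ell$ along the spine in layer $\ell$. The output counts as the spine neuron of layer $L+1$.
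\item The \emph{links} of $u\in R$ are $x_u=(\alpha_u,\beta_u)$. Here $\beta_u$ is the weight from $u$ to the next spine neuron. In the first layer, $\alpha_u=\mathrm{in}_u\in U_{A_u}$. In later layers, $\alpha_u\in\R^2$ consists of the weight from the previous spine neuron and the bias of $u$.
\item The \emph{inner weights} are indexed by the set $I$ of edges between adjacent reduced classes.
\end{itemize}

For $u\in X$, let $V_X$ be the space containing $x_u$, with the form $\ip{x_u}{x_u}=|\alpha_u|^2-\beta_u^2$. Then $x=(x_u)$ lies in the orthogonal sum $V=\bigoplus_XV_X\otimes\R^X$. We identify $\alpha$ with $(\alpha,0)$ and write $e=(0,1)$.

\subsection{The spine}

Define the forward and backward signals along the spine by
\[g_i^1=w\cdot\hat z_i,\qquad g_i^\ell=a_\ell g_i^{\ell-1}+b_\ell,\qquad \delta^\ell=a_{\ell+1}\cdots a_{L+1},\qquad\delta^{L+1}=1.\]
Put $h_i^1=\hat z_i$ and $\sigma^1=(w,a_2)$. For $2\le\ell\le L$, put $h_i^\ell=(g_i^{\ell-1},1)$ and $\sigma^\ell=((a_\ell,b_\ell),a_{\ell+1})$. Let
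\[K_i^\ell(\alpha,\beta)=(\beta h_i^\ell,\ h_i^\ell\cdot\alpha),\]
so that $K_i^1=K_i$. The gradient $S_i$ of $g_i^{L+1}$ in the spine parameters satisfies
\[S_i\sigma^\ell=\delta^{\ell+1}K_i^\ell\sigma^\ell,\qquad S_ib_{L+1}=1.\]
It is therefore tangent to the connected manifold
\[M=\bigl\{\ip{\sigma^\ell}{\sigma^\ell}=1\text{ and }a_{\ell+1}>0\text{ for }1\le\ell\le L,\quad|w|^2>L+1\bigr\}.\]
The functions $w,b_2,\ldots,b_{L+1}$ are coordinates on $M$, and
\[a_{\ell+1}^2=|w|^2+b_2^2+\cdots+b_\ell^2-\ell>1.\]
Let $\K$ be the field of functions on $M$ generated over $\R$ by the spine parameters. We extend scalars to $\K$ without changing notation.

\begin{lemma}\label{l:spine}
The fields $S_i$ have rank $\dim M$ at every point of $M$. For $i\ne j$, the bracket $[S_i/\delta^1,S_j/\delta^1]$ vanishes wherever $w\cdot\hat z_i=w\cdot\hat z_j$.
\end{lemma}

\begin{proof}
With $f_\ell=1/(a_2\cdots a_\ell)$, we have
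\[S_i/\delta^1=\hat z_i\cdot\partial_w+\sum_{\ell=2}^{L+1}f_\ell\,\partial_{b_\ell}.\]
So $C=(S_i-S_j)/\delta^1=(\hat z_i-\hat z_j)\cdot\partial_w$ is a constant field, and $\mathrm{ad}_C^k(S_j/\delta^1)=\sum_\ell(C^kf_\ell)\partial_{b_\ell}$ for $k\ge1$. From any point, one of the two rays in direction $\pm C$ stays in $M$. Along it, $f_\ell$ decays like the power $1-\ell$ of the distance, so $1,f_2,\ldots,f_{L+1}$ are linearly independent analytic functions. Hence these brackets span all the $\partial_{b_\ell}$, and the $S_i$ supply the remaining directions. The last claim holds because $f_\ell$ depends on $w$ only through $|w|^2$.
\end{proof}

For $X$ in layer $\ell$, define the covariant derivative of $\xi\in V_X$ by
\[\nabla_i\xi=S_i\xi-\one_{i\in A_X}\delta^{\ell+1}K_i^\ell\xi.\]
It satisfies $S_i\ip\xi{\xi'}=\ip{\nabla_i\xi}{\xi'}+\ip\xi{\nabla_i\xi'}$. Put $V_X'=(\sigma^\ell)^\perp$ if $A_X=[m]$, and $V_X'=V_X$ otherwise. Each $V_X'$ is nondegenerate, has dimension at least $2$, and is stable under every $\nabla_i$. Let $V'=\bigoplus_XV_X'\otimes\R^X$. By (A2), $\dim V'\ge2|R|\ge6$.

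\subsection{The linearized system}

Fix $W\in\R^I$, to be chosen in Lemma \ref{l:generate}. For $\tau,\epsilon\neq0$, introduce coordinates $(x,\zeta)\in V\times\R^I$ by setting
\begin{equation}\label{e:scale}
\text{links}=\tau x,\qquad\text{inner weights}=\epsilon W+\tau^2\zeta/\epsilon.
\end{equation}
Each visit of a path to $R$ uses one $\alpha$ and one $\beta$. Hence $E_i$ is the sum of $g_i^{L+1}$, a term bilinear in the $\alpha$'s and $\beta$'s, and terms of degree at least $4$ in the links. In the coordinates \eqref{e:scale}, $G_i$ is therefore polynomial in $\tau$. Its value at $\tau=0$ is a field
\[G_i^\epsilon=S_i+\omega_i^0+\epsilon\omega_i^1+\epsilon^2\omega_i^2+\cdots,\]
polynomial in $\epsilon$. By semicontinuity, the rank of the $G_i^\epsilon$ at any point is at most the generic rank of the $G_i$.

Each $\omega_i^k$ is a function on $M$ with values in the finite-dimensional Lie algebra
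\[\mathfrak g=\Bigl\{Ax\cdot\partial_x+\sum_{\iota\in I}q_\iota(x)\,\partial_{\zeta_\iota}\ :\ A\in\so(V),\ q_\iota\text{ quadratic forms}\Bigr\}.\]
We call $A$ the \emph{linear part} of such a field. The term $\omega_i^0$ is $\dot x_u=\one_{i\in A_u}\delta^{\ell+1}K_i^\ell x_u$, for $u$ in layer $\ell$.

To describe $\omega_i^1$, take $X\sim Y$ with $X$ in the earlier layer. For $\xi\in V_X$ and $\eta\in V_Y$, let $T_{XY}(\xi,\eta)\in\mathfrak g$ be the field
\[\dot x_u=\sum_{v\in Y}W_{vu}\ip\eta{x_v}\xi,\qquad
\dot x_v=-\sum_{u\in X}W_{vu}\ip\xi{x_u}\eta,\qquad
\dot\zeta_{vu}=\ip\xi{x_u}\ip\eta{x_v},\]
for $u\in X$ and $v\in Y$, with all other components zero. Let $T_i^\ell$ be the sum of the $T_{XY}$ over $X$ in layer $\ell-1$ and $Y$ in layer $\ell$ with $i\in A_X\cap A_Y$. The paths with one inner edge give
\begin{equation}\label{e:first}
\omega_i^1=-\sum_{\ell=2}^L\delta^{\ell+1}\,T_i^\ell(h_i^{\ell-1},e).
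\end{equation}
Directly from the definitions,
\begin{equation}\label{e:leibniz}
[G_i^0,T_{XY}(\xi,\eta)]=T_{XY}(\nabla_i\xi,\eta)+T_{XY}(\xi,\nabla_i\eta).
\end{equation}

\begin{lemma}\label{l:generate}
One can choose $W$ so that the linear parts of the $T_{XY}(\xi,\eta)$, with $\xi\in V_X'$ and $\eta\in V_Y'$, generate $\so(V')$ over $\K$.
\end{lemma}

\begin{proof}
Choose $W$ with independent standard Gaussian entries. For $Y\sim X$, in either order, let $W_{YX}$ be its $Y\times X$ block, and put $\Gamma_{XY}=W_{YX}^TW_{YX}$.

Suppose that $X$ has at least two neighbors. Almost surely the nonzero eigenvalues of each $\Gamma_{XY}$ are simple, and the corresponding eigenvectors for different $Y$ are never orthogonal. By (A3), these eigenvectors almost surely span $\R^X$. The associative algebra generated by the $\Gamma_{XY}$ contains the projections onto their lines, and products of these projections give all matrices.

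Let $\mathfrak s$ be the Lie algebra generated by the linear parts. For $\ip\eta\eta\ne0$, the commutator of the linear parts of $T_{XY}(\xi,\eta)$ and $T_{XY}(\xi',\eta)$ is a nonzero multiple of $(\xi\wedge\xi')\otimes\Gamma_{XY}$. Thus $\so(V_X')\otimes\Gamma_{XY}\subseteq\mathfrak s$, and likewise with $X$ and $Y$ exchanged.

Fix $X\sim Y$. Consider the space of $Y\times X$ matrices which, when substituted for $W_{YX}$, give linear parts in $\mathfrak s$ for all $\xi\in V'_X$ and $\eta\in V'_Y$. It contains $W_{YX}$. Bracketing with the elements just found shows that it is closed under right multiplication by every $\Gamma_{XY'}$ and left multiplication by every $\Gamma_{YX'}$. If $X$ and $Y$ both have at least two neighbors, it therefore contains all matrices. Otherwise, by (A2), exactly one of them is a leaf, say $Y$. Then $W_{YX}$ has rank $|Y|$ by (A3), and right multiplication suffices.

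So $\mathfrak s$ contains the whole block of $\so(V')$ joining $X$ to $Y$. These blocks generate $\so(V')$ because the graph is connected.
\end{proof}

We fix such a $W$. After subtracting constants and dividing by powers of $\tau$, the functions $B_{uv}$ also have limits at $\tau=0$, and every $G_i^\epsilon$ annihilates them. They span the same space as the following functions:
\begin{itemize}
\item $\ip{\sigma^\ell}{\sigma^\ell}$, for $1\le\ell\le L$;
\item for each $u\in R$ with pattern $[m]$, in layer $\ell$, a linear form $\Lambda_u(x)=\ip{\sigma^\ell}{x_u}+O(\epsilon)$, obtained by pairing $u$ with the spine;
\item for each family $\Phi=(\Phi_X)$ of symmetric matrices, the function
\[N_\Phi=\sum_X\sum_{u,u'\in X}(\Phi_X)_{uu'}\ip{x_u}{x_{u'}}+2\,\zeta\cdot(\Phi W-W\Phi).\]
\end{itemize}
Let $V_\epsilon'$ be the common kernel of the $\Lambda_u$ over $\K(\epsilon)$. It specializes to $V'$ at $\epsilon=0$, so it is nondegenerate and has the same dimension.

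\subsection{The holonomy algebra}

\begin{definition}
Take the $\K(\epsilon)$-span of the $G_i^\epsilon$ and their iterated brackets. The \emph{holonomy algebra} $\mathfrak h$ consists of the elements of this span whose component along $M$ is zero. We write $\bar{\mathfrak h}$ for the set of their linear parts.
\end{definition}

Thus $\mathfrak h$ is a Lie subalgebra of $\mathfrak g\otimes\K(\epsilon)$, and $[G_i^\epsilon,\mathfrak h]\subseteq\mathfrak h$. It annihilates each $\Lambda_u$, so $\bar{\mathfrak h}\subseteq\so(V_\epsilon')$.

\begin{lemma}\label{l:nonflat}
$\bar{\mathfrak h}\ne0$.
\end{lemma}

\begin{proof}
Discard the $\zeta$ components, and view the fields and their brackets as sections of $TM\oplus\so(V)$. If $\bar{\mathfrak h}=0$, they span at most $\dim M$ dimensions over $\K(\epsilon)$, and hence also at every point of $M$ with $\epsilon=0$.

Choose $u\in R$ in the first layer, $i\in A_u$ and $j\ne i$. Take a point of $M$ with $w\cdot\hat z_i=w\cdot\hat z_j\ne0$. By Lemma \ref{l:spine}, the span at this point projects onto $TM$, and $[G_i^0/\delta^1,G_j^0/\delta^1]$ projects to zero. It suffices to see that this bracket is nonzero.

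The field $G_i^0/\delta^1$ acts on $x_u$ by $K_i/a_2$. If $j\notin A_u$, the bracket acts on $x_u$ by $(w\cdot\hat z_j)K_i/a_2^3\ne0$. If $j\in A_u$, it acts by a nonzero multiple of $[K_i,K_j]$ plus a combination of $K_i$ and $K_j$, which is again nonzero.
\end{proof}

\section{Differential equations along a single flow}\label{s:trans}

In this section we fix $i\in[m]$ and omit it from the notation. The operator $\nabla$ is that of a class active at $z_i$.

\subsection{A tower of fields}

Let $\K_1=\R(w,a_2)$. For $2\le\ell\le L$, let $s_\ell=a_{\ell+1}+b_\ell$ and $\K_\ell=\K_{\ell-1}(s_\ell)$. When $\ell$ is fixed we abbreviate
\[a=a_\ell,\quad b=b_\ell,\quad p=a_{\ell+1},\quad g=g^{\ell-1},\quad s=s_\ell,\quad \partial=S/\delta^\ell,\quad\Delta=S/\delta^{\ell+1}=p\,\partial.\]
On $M$ we have $p^2-b^2=a^2-1>0$. So $s$ never vanishes, and
\[p=\tfrac12\bigl(s+(a^2-1)/s\bigr),\qquad b=\tfrac12\bigl(s-(a^2-1)/s\bigr).\]
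It follows that $s$ is transcendental over $\K_{\ell-1}$ and that $\K=\K_L(b_{L+1})$. The field $\K_{\ell-1}$ contains $a$ and $g$ and is stable under $\partial$. Moreover
\[\partial a=g,\qquad\partial b=1,\qquad\Delta p=ag+b,\qquad\Delta s=s+ag.\]

For $\lambda\in\K_{\ell-1}$ and $k\in\mathbb Z$, consider the operator $\mathcal T=\Delta+\lambda p+kg/s$. Writing $\partial_\lambda=\partial+\lambda$, we have for $f\in\K_{\ell-1}$
\begin{equation}\label{e:T}
\mathcal T(fs^j)=\tfrac12(\partial_\lambda f)\,s^{j+1}+jf\,s^j+\Bigl(\tfrac12(a^2-1)\partial_\lambda f+(ja+k)gf\Bigr)s^{j-1}.
\end{equation}
A \emph{Laurent polynomial} will mean an element $\sum f_js^j$ of $\K_{\ell-1}[s,s^{-1}]$.

\begin{lemma}\label{l:tower}
Let $2\le\ell\le L$.
\begin{enumerate}
\item[(a)] The equation $\partial f=1$ has no solution in $\K_{\ell-1}$.
\item[(b)] If $F\in\K_\ell$ and $\mathcal TF$ is a Laurent polynomial, then so is $F$.
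\item[(c)] If $\mathcal TF=0$ has a nonzero solution in $\K$, it has one in $\K_\ell$. If it has none, then every equation $\mathcal TF=\rho$ with $\rho\in\K_\ell$ that is solvable in $\K$ is solvable in $\K_\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first prove (a) for $\ell=2$. Let $w^\perp$ be the component of $w$ orthogonal to $\hat z$, which $\partial$ annihilates. Put $t=g+|\hat z|a$. Since $t\,(g-|\hat z|a)=|\hat z|^2(1-|w^\perp|^2)$, we have $\K_1=\R(w^\perp)(t)$. On this field $\partial=|\hat z|\,t\,d/dt$, and $1/t$ has no rational antiderivative.

Next, (a) implies (b). Suppose that $F$ has a pole at an irreducible Laurent polynomial $\pi$. Then $\pi$ divides $\Delta\pi$, since otherwise $\mathcal TF$ would have a pole there. So $\Delta$ descends to the residue field, a finite extension of $\K_{\ell-1}$. If $p\ne0$ in that field, then $\Delta/p$ extends $\partial$ and sends $b$ to $1$. Taking the trace contradicts (a). If $p=0$ there, then also $\Delta p=ag+b=0$. This gives $a^2(1+g^2)=1$ in $\K_{\ell-1}$, which is false because $a>1$ on $M$.

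Now (a) and (b) for $\ell$ imply (a) for $\ell+1$. Suppose that $\Delta F=1$ with $F\in\K_\ell$, so that $F=\sum f_js^j$. If the top degree $j$ is positive, the coefficients of $s^{j+1}$ and $s^j$ in \eqref{e:T} give $\partial(f_{j-1}/f_j)=-2j$. Otherwise the constant coefficient gives $\partial f_{-1}=2$. Both contradict (a).

For (c), note that $\K$ is obtained from $\K_\ell$ by adjoining $s_{\ell+1},\ldots,s_L,b_{L+1}$ in turn. Each intermediate field is stable under $\Delta$, and for each new variable $t$ the rational function $\Delta t$ has degree at most $0$ in $t$. Expand a nonzero solution at $t=\infty$ as $F=ft^j+\cdots$. Then $\mathcal TF=(\mathcal Tf)t^j+\cdots$. In the homogeneous case this gives $\mathcal Tf=0$. In the other case $\mathcal Tf\ne0$, so $j=0$ and $\mathcal Tf=\rho$. We descend in this way one variable at a time.
\end{proof}

Put $\varphi_\ell=\delta^{\ell+1}g^{\ell-1}/s_\ell$. For $\chi=(\chi_2,\ldots,\chi_L)\in\mathbb Z^{L-1}$, write $\chi\cdot\varphi=\sum_\ell\chi_\ell\varphi_\ell$.

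\begin{proposition}\label{p:independent}
If $\chi\ne0$, the equation $SF+(\chi\cdot\varphi)F=0$ has no nonzero solution in $\K$.
\end{proposition}

\begin{proof}
Let $\ell$ be the largest index with $\chi_\ell\ne0$. After division by $\delta^{\ell+1}$ the equation reads $\mathcal TF=0$, with $k=\chi_\ell$ and some $\lambda\in\K_{\ell-1}$. By Lemma \ref{l:tower}(c) we may assume that $F\in\K_\ell$. By (b), applied to $F$ and to $1/F$, we have $F=fs^j$. The three coefficients in \eqref{e:T} then give $\partial_\lambda f=0$, $j=0$ and $k=0$, a contradiction.
\end{proof}

\subsection{Frames and exact pairs}

Say that a vector $\xi$ has \emph{type} $\chi$ if $\nabla\xi=-(\chi\cdot\varphi)\xi$. We now choose in each layer a \emph{frame} of vectors of definite type.

In layer $\ell\ge2$, write $((\alpha_1,\alpha_2),\beta)$ as $[x_0,x_+,x_-]=[\alpha_1,\beta+\alpha_2,\beta-\alpha_2]$. In these coordinates the form is $x_0^2-x_+x_-$, and
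\[K^\ell[x_0,x_+,x_-]=\bigl[\tfrac12g(x_++x_-),\ gx_0+x_+,\ gx_0-x_-\bigr].\]
The frame consists of
\[\sigma^\ell=\bigl[a,\ s,\ (a^2-1)/s\bigr],\qquad \nu_\ell^\pm=\bigl[a\pm1,\ s,\ (a\pm1)^2/s\bigr].\]
These vectors do not depend on $i$. Substitution shows that the $\nu_\ell^\pm$ are null and orthogonal to $\sigma^\ell$, that $\ip{\nu_\ell^+}{\nu_\ell^-}=-2$, and that
\[\nabla\sigma^\ell=0,\qquad\nabla\nu_\ell^\pm=\mp\varphi_\ell\,\nu_\ell^\pm.\]
So their types are $0$ and $\pm\mathbf e_\ell$, where $\mathbf e_\ell$ is the coordinate vector with index $\ell$.

In layer $1$ the frame consists of
\[\nu_1=K\sigma^1=(a_2\hat z,\ g^1),\qquad\bar\sigma^1=K\nu_1/|\hat z|^2=(g^1\hat z/|\hat z|^2,\ a_2).\]
Both have type $0$. Over $\K$ they are an orthogonal basis of the plane spanned by $\hat z$ and $e$.

We call $\bar\sigma^1,\sigma^2,\ldots,\sigma^L$ \emph{radial}, and the other frame vectors \emph{transverse}. For frame vectors $\xi$ in layer $\ell-1$ and $\eta$ in layer $\ell$, let $\chi$ be the sum of their types, and put
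\[\psi(\xi,\eta)=\delta^{\ell+1}\ip\xi{h^{\ell-1}}\ip\eta e.\]
The pair $(\xi,\eta)$ is \emph{exact} if $SF+(\chi\cdot\varphi)F=\psi(\xi,\eta)$ has a solution $F\in\K$.

\begin{proposition}\label{p:exact}
A pair is exact if and only if at least one of its members is radial.
\end{proposition}

\begin{proof}
Put $F_0=\ip\xi e$ and $\gamma=\ip\xi{h^{\ell-1}}$, and define $\lambda\in\K_{\ell-1}$ by $\nabla\xi=-\delta^\ell\lambda\xi$. In layer $\ell-1$ we have $\nabla e=-\delta^\ell h^{\ell-1}$, so
\begin{equation}\label{e:F0}
\partial_\lambda F_0=-\gamma.
\end{equation}
If $\eta$ is radial, then $\ip\eta e=-p$, and $F=F_0$ is a solution. If $\xi$ is radial, then $\gamma=g$. The vector $e'=((1,0),0)$ in layer $\ell$ satisfies $\nabla e'=-\delta^{\ell+1}ge$, so in this case $F=-\ip\eta{e'}$ is a solution.

Now let $\xi$ be transverse and let $\eta=\nu_\ell^k$, with $k=\pm1$. The equation is
\[\mathcal TF=-\tfrac12\gamma\bigl(s+(a+k)^2/s\bigr).\]
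By \eqref{e:F0}, it is equivalent to
\[\mathcal T(F-F_0)=\rho/s,\qquad\rho=-k\bigl((a+k)\gamma+gF_0\bigr).\]
Suppose that it is solvable. By Proposition \ref{p:independent} and Lemma \ref{l:tower}, we may take $F-F_0=\sum f_js^j$. We compare coefficients using \eqref{e:T}.
\begin{itemize}
\item If the top degree is $j\ge1$, the coefficients of $s^{j+1}$ and $s^j$ give $\partial(f_{j-1}/f_j)=-2j$.
\item If the bottom degree is $j\le-2$, the coefficients of $s^{j-1}$ and $s^j$ give $\partial\bigl((a^2-1)f_{j+1}/f_j\bigr)=-2j$.
\end{itemize}
Both contradict Lemma \ref{l:tower}(a), so $F-F_0=f_0+f_{-1}/s$. The coefficients of $s^0$ and $s^{-2}$ now give $f_{-1}=0$. Those of $s$ and $s^{-1}$ give $\partial_\lambda f_0=0$ and $kgf_0=\rho$. Therefore
\[\partial_\lambda\bigl(F_0+(a+k)\gamma/g\bigr)=0.\]
The functions $F_0,\gamma,\lambda$ are analytic on $M$. Multiplying by $g^2$, we find that $(a+k)\,\gamma\,\partial g$ vanishes at every point of $M$ where $g=0$.

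Such points exist: take $w\perp\hat z$ if $\ell=2$, which is possible because $m\ge2$, and solve for $b_{\ell-1}$ if $\ell>2$. At such a point $a+k>0$ and $\partial g=a\,|\mathrm{grad}\,g|^2>0$. If $\ell=2$, then $\gamma=a|\hat z|^2\ne0$. If $\ell>2$, then $\ip{h^{\ell-1}}{\sigma^{\ell-1}}=g=0$. So $h^{\ell-1}$ is a non-null vector in the plane spanned by the null vectors $\nu_{\ell-1}^\pm$, and it is orthogonal to neither of them. Again $\gamma\ne0$. This contradiction completes the proof.
\end{proof}

\section{Limits of parallel subspaces}\label{s:limit}

Let $\mathcal Q$ be the space of functions $c\cdot\zeta+q(x)$, where $q$ is a quadratic form. The algebra $\mathfrak g$ acts on $\mathcal Q$ by differentiation, and on $\so(V)$ by bracket with the linear part. Let $N$ be either of these two representations. Then each $G_i^\epsilon$ acts on $N\otimes\K(\epsilon)$.

\begin{definition}
A subspace $P\subseteq N\otimes\K(\epsilon)$ is \emph{parallel} if it is stable under every $G_i^\epsilon$. Its \emph{limit} $P_0\subseteq N\otimes\K$ consists of the values at $\epsilon=0$ of those elements of $P$ that have no pole there.
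\end{definition}

The elements without a pole form a direct summand of a free module over the local ring at $\epsilon=0$, so $\dim P_0=\dim P$. If $P$ is parallel, then $P_0$ is stable under every $G_i^0$. The next result shows that it is stable under a much larger family of operators.

\begin{proposition}\label{p:limit}
If $P$ is parallel, then $P_0$ is stable under $T_{XY}(\xi,\eta)$ for all $X\sim Y$, $\xi\in V_X'$ and $\eta\in V_Y'$.
\end{proposition}

\begin{proof}
Let $\mathfrak n\subseteq\mathfrak g\otimes\K$ be the stabilizer of $P_0$. It is a Lie algebra over $\K$, and $[G_i^0,\mathfrak n]\subseteq\mathfrak n$ for every $i$. In the first two steps we fix $i$ and use the notation of Section \ref{s:trans}.

\medskip\noindent\emph{Step 1: $P_0$ has a basis of vectors of definite type.}
Each $V_X$ has such a basis. If $i\notin A_X$, take constant vectors. If $i\in A_X$, take the frame, completed in layer $1$ by constant vectors orthogonal to it. Products of these vectors, together with the coordinates $\zeta_\iota$ when $N=\mathcal Q$, give a basis $(v_j)$ of $N\otimes\K$ with $G_i^0v_j=-(\chi^j\cdot\varphi)v_j$ for certain $\chi^j\in\mathbb Z^{L-1}$.

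Take the reduced echelon basis $p_k=v_k+\sum_jf_{jk}v_j$ of $P_0$, where $k$ runs over the pivots and $j$ over the other indices. The vector $G_i^0p_k+(\chi^k\cdot\varphi)p_k$ lies in $P_0$ and has zero pivot coordinates, so it vanishes. Thus $p_k$ has type $\chi^k$, and Proposition \ref{p:independent} gives $f_{jk}=0$ unless $\chi^j=\chi^k$.

For $\ell\ge2$, there is an element $H_{i\ell}\in\so(V)\otimes\K$ that acts on each $v_j$ by the scalar $\chi^j_\ell$. Up to an overall sign, it multiplies $\nu_\ell^\pm$ by $\pm1$ at each neuron of $R$ in layer $\ell$ that is active at $z_i$, and kills the other basis vectors of $V$. We have shown that $H_{i\ell}\in\mathfrak n$.

\medskip\noindent\emph{Step 2: $T_i^\ell(\xi,\eta)\in\mathfrak n$ when $\xi$ and $\eta$ are transverse.}
Use the basis of $N\otimes\K$ formed by the $p_k$ and the non-pivot $v_j$. For $T\in\mathfrak g\otimes\K$, let $T_{jk}$ be the $v_j$-coordinate of $Tp_k$. Then $T\in\mathfrak n$ if and only if all the $T_{jk}$ vanish.

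The space $P$ has a basis of the form $p_k+\epsilon\sum_jt_{jk}v_j+O(\epsilon^2)$. Its stability under $G_i^\epsilon$ says, to first order in $\epsilon$, that
\begin{equation}\label{e:obstruction}
St_{jk}-\bigl((\chi^j-\chi^k)\cdot\varphi\bigr)t_{jk}=-(\omega_i^1)_{jk}.
\end{equation}
Expanding \eqref{e:first} in the frames gives
\[-\omega_i^1=\sum_{\ell,\xi,\eta}\psi(\xi^*,\eta^*)\,T_i^\ell(\xi,\eta),\]
where $*$ denotes the dual frame. Each $\xi^*$ is a frame vector of the type opposite to that of $\xi$, multiplied by a nonzero function killed by $S$. It is radial exactly when $\xi$ is.

By \eqref{e:leibniz} and Proposition \ref{p:independent}, the entry $T_i^\ell(\xi,\eta)_{jk}$ vanishes unless the types of $\xi$ and $\eta$ add up to $\chi^j-\chi^k$, and in that case it is killed by $S$. The transverse pairs have the distinct total types $\pm\mathbf e_2$ and $\pm\mathbf e_{\ell-1}\pm\mathbf e_\ell$. So at most one of them contributes to \eqref{e:obstruction}. The other pairs are exact, and their contributions can be absorbed into $t_{jk}$. If the entry of the transverse pair were nonzero, dividing by it would show that $(\xi^*,\eta^*)$ is exact. This contradicts Proposition \ref{p:exact}.

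\medskip\noindent\emph{Step 3: separating the classes.}
We first record a fact about a reduced class $X$ in a layer $\ell\ge2$:
\begin{itemize}
\item[($*$)] A subspace of $V_X$ that contains $\nu_\ell^\pm$ and is stable under every $\nabla_j$ contains $V_X'$.
\end{itemize}
This is clear if $A_X=[m]$. Otherwise take $j\notin A_X$. Then $\ip{\nabla_j\nu_\ell^\pm}{\sigma^\ell}=-\ip{\nu_\ell^\pm}{S_j\sigma^\ell}$. This is nonzero for at least one sign, since $S_j\sigma^\ell$ is a nonzero vector orthogonal to $\sigma^\ell$.

Fix $Y$ in a layer $\ell\ge2$, and let $\nu$ be one of $\nu_\ell^\pm$. Let $\mathfrak m$ be the space of tuples $(\xi_X)$, indexed by the neighbors of $Y$ in layer $\ell-1$, for which $\sum_XT_{XY}(\xi_X,\nu)\in\mathfrak n$. This space is stable under every $\nabla_j$. Indeed, apply \eqref{e:leibniz}, and then use $\mathrm{ad}\,H_{i\ell}$, with $i\in A_Y$, to extract the terms whose second argument is a multiple of $\nu$.

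The joint eigenvalues of the operators $\mathrm{ad}\,H_{j\ell}$, for $j\in[m]$, on $T_{XY}(\xi,\nu)$ determine $A_Y$. So Step 2 shows that
\begin{equation}\label{e:tuple}
(\one_{i\in A_X}\,\xi)_X\in\mathfrak m
\end{equation}
for every $i\in A_Y$ and every transverse vector $\xi$ of the frame for $i$ in layer $\ell-1$. We claim that $\mathfrak m\supseteq\bigoplus_XV_X'$. If $\ell>2$, the operators $\mathrm{ad}\,H_{j,\ell-1}$ separate the entries of \eqref{e:tuple} in the same way, and ($*$) proves the claim.

Let $\ell=2$. Consider the real space of tuples of constant linear maps $C_X:U_{[m]}\oplus\R\to V_X$ for which $(C_X\sigma^1)_X\in\mathfrak m$. We have
\[\nabla_j(C_X\sigma^1)=-\delta^2\,\bigl(\one_{j\in A_X}K_jC_X-C_XK_j\bigr)\sigma^1.\]
By Lemma \ref{l:shallow}, this space is therefore a module over $\mathfrak l$, with $k\in\mathfrak l$ acting by $C_X\mapsto k_{A_X}C_X-C_Xk_{[m]}$. By \eqref{e:tuple} it contains $(\one_{i\in A_X}K_i)_X$ for each $i\in A_Y$.

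Given $X\sim Y$, choose $i\in A_X\cap A_Y$. Suppose that $A_X\ne[m]$. The summand $A_X$ of $\mathfrak l$ multiplies the entry $X$ on the left and kills the other entries. Since $K_i^3=|\hat z_i|^2K_i$, we obtain both $K_i$ and $\so(V_X)K_i$ in the entry $X$ alone. Their values on $\sigma^1$ span $V_X$, because $K_i\sigma^1$ is not null.

If $A_X=[m]$, subtracting the other entries leaves $K_i$ in the entry $X$ alone. The action on this entry is the adjoint action of the simple real Lie algebra $\so(U_{[m]}\oplus\R)$, so we obtain that whole algebra. Its values on $\sigma^1$ span $V_X'$. This proves the claim.

Finally, fix $X\sim Y$. The space of $\eta\in V_Y$ with $T_{XY}(V_X',\eta)\subseteq\mathfrak n$ contains $\nu_\ell^\pm$, and by \eqref{e:leibniz} it is stable under every $\nabla_j$. By ($*$) it contains $V_Y'$.
\end{proof}

\section{The trainable dimension of ReLU network families}\label{s:main}

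For $\theta\in\Omega$, let $\mathcal B_\theta$ be the set of points of $\theta+\Omega_Z$ at which every $B_{uv}$ has the same value as at $\theta$. By Lemma \ref{l:conserved}, training paths from $\theta$ stay in $\mathcal B_\theta$.

\begin{theorem}\label{t:main}
Fix a ReLU architecture $(n_0,\ldots,n_L|1)$ and a batch $Z$ of $m\ge2$ points. For every $\theta$ at which $Z$ is ample, outside a proper algebraic subset of $\Omega$, the following hold.
\begin{enumerate}
\item[(1)] $\TD(\theta,Z)=D_Z-N_Z$.
\item[(2)] Near $\theta$, the set $\mathcal B_\theta$ is a manifold of this dimension. Training paths from $\theta$ that stay in any given neighborhood of $\theta$ reach a neighborhood of $\theta$ in $\mathcal B_\theta$.
\item[(3)] Near $\theta$, the points of $\mathcal B_\theta$ in the batch fiber of $\theta$ form a manifold of dimension $D_Z-N_Z-\bFD(\theta,Z)$.
\end{enumerate}
\end{theorem}

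\begin{proof}
There are finitely many assignments of patterns, so we may fix one. Put $N'=\sum_X\binom{|X|+1}2$, the sum being over reduced classes. There are $\dim M+L$ spine parameters, and $\dim V-\dim V'$ forms $\Lambda_u$. Hence
\begin{equation}\label{e:count}
D_Z-N_Z=\dim M+\dim V'+|I|-N'.
\end{equation}

\medskip\noindent\emph{Step 1: the upper bound.}
We show that the $B_{uv}$ have generically independent differentials on $\Omega_Z$. It suffices to check this for their limits at $\tau=0$. We do so at a point of $M$, with $\epsilon\ne0$ small and $0\ne x\in V_\epsilon'$.

Consider a linear relation among the differentials. Its $\zeta$ component gives $\Phi W=W\Phi$. So $\bigoplus\mathrm{Id}\otimes\Phi_X$ commutes with the generators in Lemma \ref{l:generate}, and is a scalar. Restricting the $x$ component to the nondegenerate space $V_\epsilon'$ shows that this scalar is $0$. The remaining coefficients vanish because the $\Lambda_u$ are independent linear forms in $x$, and the $\ip{\sigma^\ell}{\sigma^\ell}$ have independent differentials in the spine parameters. By Lemma \ref{l:conserved}, the generic rank of the $G_i$ is at most $D_Z-N_Z$.

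\medskip\noindent\emph{Step 2: $\bar{\mathfrak h}=\so(V_\epsilon')$.}
The space $\bar{\mathfrak h}$ is parallel, and its limit lies in $\so(V')$. By Proposition \ref{p:limit} and Lemma \ref{l:generate}, the limit is an ideal of $\so(V')$. It is nonzero by Lemma \ref{l:nonflat}, and $\so(V')$ is simple because $\dim V'\ge6$. Comparing dimensions proves the assertion.

\medskip\noindent\emph{Step 3: reduction to quadratic invariants.}
Let $J$ be the space of quadratic forms in $x$, over $\K(\epsilon)$, whose restriction to $V_\epsilon'$ is a multiple of $\ip xx$. It is spanned by $\ip xx$ and the products of the $\Lambda_u$ with linear forms, so it is parallel. The quotient $\Sigma$ of the space of all quadratic forms by $J$ is the module of traceless forms on $V_\epsilon'$. This is a nontrivial, absolutely irreducible module over $\bar{\mathfrak h}$. The space
\[P=\{Q\in\mathcal Q\otimes\K(\epsilon):\mathfrak hQ\subseteq J\}\]
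is parallel, and the quadratic forms in $P$ are exactly those in $J$. So $k=\dim P/J$ is at most $|I|$.

Let $\mathfrak k$ be the kernel of $\mathfrak h\to\bar{\mathfrak h}$. Its image in $\Sigma\otimes\K(\epsilon)^I$ is a submodule, so it equals $\Sigma\otimes E$ for some subspace $E\subseteq\K(\epsilon)^I$. If $c\perp E$, the map $T\mapsto T(c\cdot\zeta)$ induces a $1$-cocycle $\bar{\mathfrak h}\to\Sigma$. Whitehead's first lemma \cite[Ch.~III]{Jac} states that, in characteristic zero, every $1$-cocycle of a semisimple Lie algebra with values in a finite-dimensional module is a coboundary. Hence $c\cdot\zeta+q\in P$ for some quadratic form $q$. It follows that $\dim E\ge|I|-k$.

Evaluate $\mathfrak h$ at a nonzero null vector $x\in V_\epsilon'$, extending scalars if necessary. Every form in $J$ vanishes at $x$, so the values of $\mathfrak k$ span $E$. The linear parts contribute $\dim V'-1$ further dimensions. Together with Lemma \ref{l:spine}, this shows that the generic rank of the $G_i^\epsilon$, and hence of the $G_i$, is at least
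\begin{equation}\label{e:lower}
\dim M+\dim V'-1+|I|-k.
\end{equation}

\medskip\noindent\emph{Step 4: $k\le N'-1$.}
Let $T$ range over the fields $T_{XY}(\xi,\eta)$ with $\xi\in V_X'$ and $\eta\in V_Y'$. The limit $J_0$ consists of the forms whose restriction to $V'$ is a multiple of $\ip xx$. By Proposition \ref{p:limit}, each $T$ preserves $P_0$. So the quadratic forms in $P_0$, taken modulo $J_0$, form a submodule of the traceless forms on $V'$. Its dimension is at most
\[k\le|I|\le|R|^2<|R|(2|R|+1)-1\le\dim\Sigma,\]
so it is zero. Since $T$ maps $\mathcal Q$ into the quadratic forms, we conclude that $TP_0\subseteq J_0$.

Each element of $P_0/J_0$ restricts on $V'$ to a unique function $Q=c\cdot\zeta+\ip x{\Psi x}$ with $\Psi$ self-adjoint and traceless. The form $TQ$ is traceless, because $\Psi$ contributes a commutator and $c$ contributes only off-diagonal blocks. It is also a multiple of $\ip xx$. Therefore
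\begin{equation}\label{e:invariant}
TQ=0\quad\text{on }V',\text{ for every }T.
\end{equation}
In a solution of \eqref{e:invariant}, each of $c$ and $\Psi$ determines the other. Indeed, $\Psi=0$ forces $c=0$ by the formula for $\dot\zeta$, and $c=0$ forces $\Psi=0$ by Lemma \ref{l:generate}.

The group $\prod_XO(V_X')$ acts on $x$, fixes $\zeta$, and permutes the fields $T$. It thus carries a solution to a solution with the same $c$, so it commutes with $\Psi$. This forces $\Psi=\bigoplus_X\mathrm{Id}\otimes\Phi_X$ with each $\Phi_X$ symmetric. Since $\Psi$ is traceless, $k\le N'-1$.

\medskip
By \eqref{e:count} and \eqref{e:lower}, the generic rank is exactly $D_Z-N_Z$. This proves (1). Where this rank is attained and the $B_{uv}$ have independent differentials along $\Omega_Z$, the set $\mathcal B_\theta$ is locally a manifold whose tangent spaces are spanned by the $G_i$ and their brackets. The Chow--Rashevskii theorem gives (2). Finally, the gradients $G_i$ are tangent to $\mathcal B_\theta$, so restricting $(E_1,\ldots,E_m)$ to $\mathcal B_\theta$ does not lower its rank. That rank is locally constant off a proper algebraic set, and (3) follows from the constant rank theorem.
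\end{proof}

\begin{remark}
The same dimension is reached with \emph{fixed} labels, if one may choose which example to train on at each moment. If $y_i\ne F_\theta(z_i)$ for all $i$, then the fields $(y_i-E_i)G_i$ have the same rank near $\theta$ as the $G_i$. Krener's theorem \cite[Ch.~8]{AS} says that the forward flows of a family of full rank reach a set with nonempty interior. Here that interior is taken in $\mathcal B_\theta$.
\end{remark}

\section{Wide networks and small batches}\label{s:wide}

In this section all $L\ge2$ hidden layers have width $n$, so that $D=(L-1)n^2+O(n)$ for fixed $n_0$ and $L$.

Draw all parameters independently, the weights of layer $\ell$ from $N(0,2/n_{\ell-1})$ and the biases from $N(0,\beta^2)$, with $\beta>0$. Define centered Gaussian vectors $\xi^1,\ldots,\xi^L$ in $\R^m$ by
\[\mathbb E\,\xi_i^1\xi_j^1=\frac{2\,z_i\cdot z_j}{n_0}+\beta^2,\qquad
\mathbb E\,\xi_i^{\ell+1}\xi_j^{\ell+1}=2\,\mathbb E\bigl[\mathrm{ReLU}(\xi_i^\ell)\,\mathrm{ReLU}(\xi_j^\ell)\bigr]+\beta^2.\]
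Let $\pi_\ell(A)$ be the probability that $\{i:\xi_i^\ell>0\}=A$.

\begin{theorem}\label{t:random}
Fix $L\ge2$ and a batch $Z$ of $m\ge2$ points. As $n\to\infty$, the batch is ample with probability tending to $1$, and $\TD(\theta,Z)/n^2$ converges in probability to
\[\kappa_Z=\sum_{\ell=1}^{L-1}\ \sum_{A\cap A'\ne\emptyset}\pi_\ell(A)\,\pi_{\ell+1}(A')\ -\ \frac12\sum_{\ell=1}^L\ \sum_{A\ne\emptyset}\pi_\ell(A)^2.\]
Moreover, $\kappa_Z>(L-2)/8$.
\end{theorem}

\begin{proof}
Given the earlier layers, the pre-activation vectors of the neurons in layer $\ell$ are independent centered Gaussians with a common covariance. By induction and the law of large numbers, this covariance converges in probability to that of $\xi^\ell$. So the fraction of neurons in layer $\ell$ with pattern $A$ converges in probability to $\pi_\ell(A)$.

We have $\pi_\ell([m])>0$, since the bias can be arbitrarily large. For $i\ne j$, the pair $(\xi_i^1,\xi_j^1)$ is nondegenerate. The same then holds in every layer, because the positive parts of a nondegenerate Gaussian pair are linearly independent. So all four sign patterns of the pair have positive probability, and $\pi_\ell(A)<1/2$ for every nonempty $A$.

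A class active at $z_i$ is adjacent to all classes of a neighboring layer that are active at $z_i$, and these contain $(1/2+o(1))n$ neurons. This gives (A3). Every class is adjacent to the class with pattern $[m]$ in a neighboring layer, and those classes have size of order $n$. Every layer also has a class with another pattern. This gives (A1) and (A2). Since $\theta$ has a density, Theorem \ref{t:main} applies with probability tending to $1$ and yields the limit.

Enlarging a batch cannot decrease $\TD$, so it suffices to prove the inequality for $m=2$. In that case $\pi_\ell(\{1\})=\pi_\ell(\{2\})=q_\ell\in(0,\frac12)$ and $\pi_\ell(\{1,2\})=\frac12-q_\ell$. Hence
\[\kappa_Z=\frac{L-2}8+\sum_{\ell=1}^{L-1}\Bigl(\frac{q_\ell+q_{\ell+1}}2-q_\ell q_{\ell+1}\Bigr)+\sum_{\ell=1}^L\frac{q_\ell-3q_\ell^2}2.\]
Using $q_\ell q_{\ell+1}\le(q_\ell^2+q_{\ell+1}^2)/2$, we get
\[\kappa_Z\ge\frac{L-2}8+\sum_{\ell=1}^Lq_\ell(1-2q_\ell)>\frac{L-2}8.\qedhere\]
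\end{proof}

On an open set of parameters, a batch whose size grows only logarithmically with the width can train the network to compute any nearby function.

\begin{corollary}
Let $3\le n\le2^{n_0}$. There are a batch $Z$ of $n_0+1+\lceil\log_2n\rceil$ points and a nonempty open set $\mathcal C\subseteq\Omega$ with the following property. For almost every $\theta\in\mathcal C$ and every $\theta'$ sufficiently close to $\theta$, some training path from $\theta$ ends at a parameter whose function equals $F_{\theta'}$ on all of $\R^{n_0}$.
\end{corollary}

\begin{proof}
Put $k=\lceil\log_2n\rceil$. Let $Z$ consist of the first $k$ coordinate vectors and $n_0+1$ affinely independent points very close to the origin. Give the first-layer neurons bias $1$ and distinct weight vectors in $\{0,-2\}^k\times\{0\}^{n_0-k}$, one of them zero. In the later hidden layers use the identity matrix and biases $-1/(4L)$. Let $\mathcal C$ be the set of parameters with the resulting patterns.

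Within each layer the patterns are distinct, one of them is $[m]$, and all of them contain the points near the origin. So $Z$ is ample, $\Omega_Z=\Omega$, and the only functions $B_{uv}$ are the $B_{uu}$.

Positive rescaling of a hidden neuron $u$ preserves the function, and is generated by $\frac12\mathrm{grad}\,B_{uu}$. The derivative of $(B_{uu})_u$ along the rescalings is thus half the Gram matrix of these gradients, which is invertible for almost every $\theta$. By the implicit function theorem, each $\theta'$ near $\theta$ has a rescaling in $\mathcal B_\theta$ near $\theta$. Theorem \ref{t:main}(2) provides a training path to it.
\end{proof}

Condition (A1) entered only through our choice of a subnetwork along which to linearize. We do not know whether it can be removed.

\begin{question}
Suppose that $L\ge2$ and $m\ge2$, that each point of $Z$ has an open path from the input to the output, and that the classes themselves satisfy (A2) and (A3). For which patterns does $\TD(\theta,Z)=D_Z-N_Z$ hold almost everywhere?
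\end{question}

\end{document}
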